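# One state is enough: a short proof of the regret bounds for policy orchestration

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonckheere, Mignacco and Stoltz showed that an adversarial-learning strategy, run at each state of a discounted Markov decision process on the advantages of expert policies, passes its regret bound on to the value functions. The existing proofs use the performance difference lemma and a discounted visitation distribution. We replace both by a look at the state where the regret is largest. The bounds for the averaged values, for the last iterate, and in expectation under estimation then each follow from Bellman's equation by one chain of inequalities. The high-probability bound follows, with no union bound, by looking at the state with the largest exponential moment. We add no assumption and lose no constant. An appendix covers the low confidence levels that the original statement includes but its proof does not reach.

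## 1 INTRODUCTION

When a few reasonable policies are available for a Markov decision process (MDP), one may try to learn which of them to trust in each state. Jonckheere et al. [2023] call this orchestration. They place an adversarial learner at each state and feed it the advantages of the $K$ expert policies.

Their main result (Theorem 1 therein) is that an adversarial regret bound $B_{T,K}$ over $T$ rounds yields an average value regret of at most $B_{T,K}/((1-\gamma)^2T)$, where $\gamma$ is the discount factor. For monotone learners, the last policy obeys the same bound. Their Theorems 2 and 3 extend the first statement to estimated advantages.

**Contributions.** We give a simpler proof of these three theorems, whose numbering we keep. The original proof expresses the regret at a given initial state as an average of local regrets along an infinite trajectory. But the bound to be proved does not depend on the initial state, so we may take the worst one. From that state, a transition cannot increase the regret, and one transition is all that we need to examine.

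With estimated advantages, the worst state is random, which seems to call for a union bound. We avoid it by ranking the states according to an exponential moment of their regret. This ranking is not random, and by convexity the same argument applies. Apart from Bellman's equation and basic probability, the only result we quote is Hoeffding's lemma, for Theorem 3.

**Literature review.** The use of one adversarial learner per state goes back to Even-Dar et al. [2009]; see also Agarwal et al. [2021, Section 5.3]. The shortest proof of the reduction that we know of combines the local regret bounds through the performance difference lemma of Kakade and Langford [2002]. It appears in Shani et al. [2020], in Jonckheere et al. [2023], and in the episodic journal version of the latter article [Jonckheere et al., 2025]. Mignacco et al. [2025] use the same tools for estimated advantages. Ju and Lan [2024] bound the value regret by the largest local regret, and also derive this from the performance difference lemma.

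Arguing at an extremal state is the classical maximum principle, or sup-norm contraction argument, of dynamic programming [Puterman, 1994, Chapter 6]. Its finite-horizon analogue is the backward induction on regrets found in Zinkevich et al. [2007] and Jin et al. [2021].

The work closest to ours in method is by Kash et al. [2020]. They show that the averaged iterates of a no-regret variant of value iteration are approximate Bellman fixed points. Their algorithm is different, they require two-sided regret bounds, and their conclusion is asymptotic. Johnson et al. [2023] avoid the performance difference lemma for policy mirror descent with adaptive step sizes, and Nanda and Chen [2026] study natural policy gradient through Bellman operators. These two analyses concern specific families of updates.

We thus claim no novelty for the maximum principle. Our point is that it suffices for arbitrary adversarial strategies, including with high probability.

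### Notation

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal T$, rewards in $[0,1]$ with means $r(s,a)$, and a discount factor $\gamma\in(0,1)$. For a stationary policy $\pi$, let $V_\pi(s)$ be the expected discounted reward from $s$. Let $Q_\pi(s,a)$ be the same quantity when the first action is forced to be $a$. Both lie in $[0,1/(1-\gamma)]$. Conditioning on the first step gives Bellman's equations:
$$
Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal T(s'|s,a)\,V_\pi(s'),
\qquad
V_\pi(s)=\sum_a\pi(a|s)\,Q_\pi(s,a). \tag{1}
$$

**Comment 1.** *Jonckheere et al. [2023] nominally leave $Q_\pi(s,a)$ arbitrary when $\pi(a|s)=0$. We use the standard definition above, which is the one that their proofs require and their estimators target.*

## 2 SETTING AND OBJECTIVES

Let $\pi_1,\dots,\pi_K$ be stationary expert policies, and write $[K]=\{1,\dots,K\}$. By *weights* we mean a family $q$ of distributions $q(\cdot|s)$ on $[K]$, one per state. Weights define the policy
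$$
q\Pi(a|s)=\sum_k q(k|s)\,\pi_k(a|s),
$$
whose value functions we abbreviate to $V_q$ and $Q_q$. The advantages over $q$ of an expert $k$ and of other weights $p$ are
$$
A_q(s,k)=\sum_a\pi_k(a|s)\,Q_q(s,a)-V_q(s),
\qquad
A_q(s,p)=\sum_k p(k|s)\,A_q(s,k).
$$
We have $|A_q(s,k)|\leqslant 1/(1-\gamma)$ and, by (1), $A_q(s,q)=0$.

The learner outputs weights $q_1,q_2,\dots$ and is compared to arbitrary non-random weights $p$. We aim to bound, at every state,
$$
R(s)=\sum_{t=1}^T\bigl(V_p(s)-V_{q_t}(s)\bigr).
$$
The original statements correspond to the choice of optimal weights, $p=q^\star$.

## 3 ADVERSARIAL LEARNING

A sequential strategy $\varphi$ chooses a distribution $w_t$ on $[K]$ as a function of the past reward vectors $g_1,\dots,g_{t-1}\in\mathbb R^K$ and of its own past choices.

**Definition 1.** *The strategy $\varphi$ has regret bound $B_{T,K}$ at scale $M$ if, for all $T\geqslant1$ and all sequences of vectors $g_t\in[-M,M]^K$,*
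$$
\max_{k\in[K]}\sum_{t=1}^T g_{t,k}-\sum_{t=1}^T\langle w_t,g_t\rangle\leqslant M B_{T,K}.
$$
*It has monotone weights if $\langle w_{t+1},g_t\rangle\geqslant\langle w_t,g_t\rangle$ always holds.*

These are Definition 1 and Property 1 of Jonckheere et al. [2023], who list examples. The maximum over $k$ dominates any fixed convex combination of the experts, and we will use the bound in that form.

## 4 ORCHESTRATION WITH EXACT ADVANTAGES

### 4.1 The strategy and its guarantee

Each state $s$ runs its own copy of $\varphi$. In round $t$, this copy outputs $w_t=q_t(\cdot|s)$ and receives $g_t=(A_{q_t}(s,k))_{k\in[K]}$. Its own reward is $\langle w_t,g_t\rangle=A_{q_t}(s,q_t)=0$.

**Theorem 1.** *Let $\varphi$ have regret bound $B_{T,K}$ at scale $1/(1-\gamma)$. For all weights $p$, all $s_0\in\mathcal S$ and all $T\geqslant1$,*
$$
V_p(s_0)-\frac1T\sum_{t=1}^T V_{q_t}(s_0)\leqslant\frac{B_{T,K}}{(1-\gamma)^2T}.
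$$
*If $\varphi$ also has monotone weights, then $V_p(s_0)-V_{q_T}(s_0)$ obeys the same bound.*

### 4.2 Proof of Theorem 1

**Preparation.** Let $r_p$ and $P_p$ be the mean-reward vector and the transition matrix of the policy $p\Pi$. By (1), we have $A_q(\cdot,p)=r_p+\gamma P_pV_q-V_q$ and $r_p=V_p-\gamma P_pV_p$. Hence, for all weights $p$ and $q$,
$$
A_q(\cdot,p)=(V_p-V_q)-\gamma P_p(V_p-V_q). \tag{2}
$$
For any function $f$ on $\mathcal S$, the average $P_pf(s)$ lies between $\min f$ and $\max f$.

**First part.** Let $s$ maximize $R$. By (2) summed over $t$, and by the regret bound at $s$,
$$
(1-\gamma)R(s)\;\leqslant\;R(s)-\gamma P_pR(s)\;=\;\sum_{t=1}^TA_{q_t}(s,p)\;\leqslant\;\frac{B_{T,K}}{1-\gamma}.
$$
Since $R(s_0)\leqslant R(s)$, this is the claim.

**Second part.** Let $s$ minimize $D=V_{q_{t+1}}-V_{q_t}$. By (2), and by monotonicity of the weights at $s$,
$$
(1-\gamma)D(s)\;\geqslant\;D(s)-\gamma P_{q_{t+1}}D(s)\;=\;A_{q_t}(s,q_{t+1})\;\geqslant\;0.
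$$
So the values $V_{q_t}(s_0)$ are non-decreasing in $t$, and the last one is at least their average. $\square$

## 5 ORCHESTRATION WITH ESTIMATED ADVANTAGES

We use the estimators of Jonckheere et al. [2023]. Fix $\kappa\in(0,1]$, $\varepsilon>0$ and an integer $H$ such that $\gamma^H/(1-\gamma)\leqslant\varepsilon$. Set
$$
M=\frac1{\kappa(1-\gamma)}.
$$

In round $t$, let $\widetilde Q_t(s,a)$ be the discounted reward of a fresh $H$-step simulation that starts from $(s,a)$ and then follows $q_t\Pi$. Let $Z_{t,s}$ be Bernoulli variables with parameter $\kappa$, independent of the past and of the simulations. Define
$$
\widetilde A_t(s,k)=\frac{Z_{t,s}}{\kappa}\sum_a\bigl(\pi_k(a|s)-q_t\Pi(a|s)\bigr)\,\widetilde Q_t(s,a),
$$
and $\widetilde A_t(s,p)=\sum_kp(k|s)\widetilde A_t(s,k)$. We write $\mathbb E_{t-1}$ for the conditional expectation given the first $t-1$ rounds, which determine $q_t$. The next lemma is Lemma 3 of Jonckheere et al. [2023]; we include its verification.

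**Lemma 1.** *For all $t$, $s$ and $k$, almost surely,*
$$
\widetilde A_t(s,q_t)=0,\qquad
\bigl|\widetilde A_t(s,k)\bigr|\leqslant M,\qquad
\bigl|\mathbb E_{t-1}[\widetilde A_t(s,k)]-A_{q_t}(s,k)\bigr|\leqslant\varepsilon.
$$

*Proof.* The equality holds by the definition of $q_t\Pi$. Next, if a function of $a$ takes values in $[0,c]$, then its averages under $\pi_k(\cdot|s)$ and $q_t\Pi(\cdot|s)$ differ by at most $c$. For the second claim, apply this to $\widetilde Q_t(s,a)\in[0,1/(1-\gamma)]$. For the third, use $\mathbb E[Z_{t,s}]=\kappa$ and apply it to $Q_{q_t}(s,a)-\mathbb E_{t-1}[\widetilde Q_t(s,a)]$. This is the expected discounted reward after the first $H$ steps, so it lies in $[0,\varepsilon]$. $\square$

### 5.1 The strategy and its analysis

The copy of $\varphi$ at state $s$ now receives $g_t=(\widetilde A_t(s,k))_{k\in[K]}$. Assume that $\varphi$ has regret bound $B_{T,K}$ at scale $M$. By Lemma 1, $\sum_{t\leqslant T}\widetilde A_t(s,p)\leqslant MB_{T,K}$ almost surely. Together with (2) and the bound on the bias, this gives, at every state,
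$$
R(s)-\gamma P_pR(s)=\sum_{t=1}^TA_{q_t}(s,p)\leqslant b+N(s), \tag{3}
$$
where
$$
b=T\varepsilon+MB_{T,K}
\qquad\text{and}\qquad
N(s)=\sum_{t=1}^T\Bigl(\mathbb E_{t-1}\bigl[\widetilde A_t(s,p)\bigr]-\widetilde A_t(s,p)\Bigr).
$$

**Analysis in expectation.** Here the worst state is the one with the largest expected regret.

**Theorem 2.** *Let $\varphi$ have regret bound $B_{T,K}$ at scale $M$. For all weights $p$, all $s_0\in\mathcal S$ and all $T\geqslant1$,*
$$
V_p(s_0)-\frac1T\sum_{t=1}^T\mathbb E\bigl[V_{q_t}(s_0)\bigr]
\leqslant\frac{\varepsilon}{1-\gamma}+\frac{B_{T,K}}{\kappa(1-\gamma)^2T}.
$$

*Proof.* Let $s$ maximize $F=\mathbb E[R(\cdot)]$. As $N(s)$ is centered, (3) gives
$$
(1-\gamma)F(s_0)\leqslant(1-\gamma)F(s)\leqslant F(s)-\gamma P_pF(s)\leqslant b.
$$
Divide by $(1-\gamma)T$. $\square$

**Analysis in high probability.** Here the worst state is the one with the largest exponential moment. We use Hoeffding's lemma [Hoeffding, 1963]: a random variable $Y\in[-M,M]$ satisfies $\mathbb E[e^{\lambda(\mathbb E[Y]-Y)}]\leqslant e^{\lambda^2M^2/2}$ for all real $\lambda$.

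**Theorem 3.** *Under the assumptions of Theorem 2, fix $p$, $s_0$, $T$ and $\delta\in(0,1)$, and let $L=\ln(1/\delta)$. With probability at least $1-\delta$,*
$$
V_p(s_0)-\frac1T\sum_{t=1}^TV_{q_t}(s_0)
\leqslant\frac{\varepsilon}{1-\gamma}+\frac{B_{T,K}}{\kappa(1-\gamma)^2T}
+\frac{\min\{\sqrt{2L},\,2L\}}{\kappa(1-\gamma)^2\sqrt T}.
$$

**Comment 2.** *Jonckheere et al. [2023] state the bound with $2L$, while their argument gives $\sqrt{2L}$. The latter implies the former only when $\delta\leqslant e^{-1/2}\approx0.61$. We prove here the bound with $\sqrt{2L}$ for all $\delta$. Appendix A supplies the bound with $2L$ for $\delta>e^{-1/2}$.*

*Proof of the bound with $\sqrt{2L}$.* Set $U=(1-\gamma)R$. Inequality (3) bounds $U(s)$ by a convex combination:
$$
U(s)\leqslant(1-\gamma)\bigl(b+N(s)\bigr)+\gamma\sum_{s'}P_p(s,s')\,U(s').
$$
Fix $\lambda>0$ and let $s$ maximize $F=\mathbb E[e^{\lambda U(\cdot)}]$, which is finite because $U$ is bounded. Since $u\mapsto e^{\lambda u}$ is increasing and convex,
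$$
F(s)\leqslant(1-\gamma)\,\mathbb E\bigl[e^{\lambda(b+N(s))}\bigr]+\gamma F(s).
$$
The state $s$ is not random, so Hoeffding's lemma applies conditionally to each of the $T$ terms of $N(s)$. Therefore
$$
F(s_0)\leqslant F(s)\leqslant\mathbb E\bigl[e^{\lambda(b+N(s))}\bigr]\leqslant e^{\lambda b+\lambda^2M^2T/2}.
$$
With $\lambda=\sqrt{2L}/(M\sqrt T)$, Markov's inequality yields
$$
\mathbb P\bigl(U(s_0)>b+M\sqrt{2TL}\bigr)\leqslant e^{-L}=\delta.
$$
Dividing the threshold by $(1-\gamma)T$ gives the claim. $\square$

### 5.2 Comparison to the existing proofs

Both the existing proofs and ours use Bellman's equation, the adversarial guarantee and, under estimation, Lemma 1 and Hoeffding's lemma. The existing proofs then take three further steps.

1. They construct the visitation distribution $(1-\gamma)\sum_{n\geqslant0}\gamma^nP_p^n(s_0,\cdot)$.
2. They establish the performance difference lemma, by telescoping along an infinite trajectory or by inverting $I-\gamma P_p$.
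3. They average the local regret bounds, and the estimation errors, of all states under this distribution.

The first two steps amount to solving equation (2) for $V_p-V_q$. In Sections 4.2 and 5.1 the equation is never solved. The three steps are replaced by the fact that an average is at most a maximum, together with one use of convexity for Theorem 3. Given (1), the proof of Theorem 1 needs no lemma and no limit, and each of its parts consults the learner at a single state.

Sections 4.2 and 5.1 recover everything that the original proofs of the three theorems establish. We solve the equation only in Appendix A, for the range of $\delta$ that those proofs leave untreated.

## Supplementary material

## A THEOREM 3 AT LOW CONFIDENCE LEVELS

It remains to prove Theorem 3 with the term $2L$ when $L<1/2$. The Hoeffding–Azuma bound is too weak this close to the mean, so we use a third-moment bound instead. See Kato [2019] for related sharp inequalities. We write $x_+=\max\{x,0\}$.

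**Lemma 2.** *Let $Y_1,\dots,Y_T\in[-1/2,1/2]$ be adapted random variables, let $x>0$, and set $X_t=x+\sum_{\tau\leqslant t}(Y_\tau-\mathbb E_{\tau-1}[Y_\tau])$. Then*
$$
\mathbb P(X_T>0)\geqslant\frac{x}{\sqrt{x^2+T}}.
$$

*Proof.* We first show that a random variable $X$ with values in an interval $[c,c+1]$ satisfies
$$
\mathbb E[X_+^3]\leqslant(\mathbb E[X])_+^3+\mathbb E[X_+]. \tag{4}
$$
If $c\leqslant0$, then $X_+\leqslant1$ and (4) is immediate. If $c>0$, then all $u,v,w\in[c,c+1]$ satisfy
$$
u^3+v^3+w^3-3uvw=(u+v+w)\,\frac{(u-v)^2+(v-w)^2+(w-u)^2}{2}\leqslant u+v+w.
$$
Indeed, the largest of the three squares is at most $1$ and is at least the sum of the other two. Substituting three independent copies of $X$ and taking expectations gives (4).

Let $m=\mathbb E[(X_T)_+]$. By Jensen's inequality, $x\leqslant\mathbb E[(X_t)_+]\leqslant m$ for all $t\leqslant T$. Given the past, $X_t$ has mean $X_{t-1}$ and lies in an interval of length $1$. Applying (4) conditionally and summing over $t$, we get
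$$
\mathbb E[(X_T)_+^3]\leqslant x^3+Tm\leqslant m^3+Tm.
$$
Hölder's inequality gives $m^3\leqslant\mathbb P(X_T>0)^2\,\mathbb E[(X_T)_+^3]$. Hence
$$
\mathbb P(X_T>0)^2\geqslant\frac{m^2}{m^2+T}\geqslant\frac{x^2}{x^2+T}. \qquad\square
$$

*End of the proof of Theorem 3.* Let $\mu$ be row $s_0$ of the non-random stochastic matrix $(1-\gamma)\sum_{n\geqslant0}\gamma^nP_p^n$. Averaging (3) under $\mu$ gives
$$
(1-\gamma)R(s_0)\leqslant b+\sum_s\mu(s)N(s).
$$
Apply Lemma 2 with $Y_t=\sum_s\mu(s)\widetilde A_t(s,p)/(2M)$ and $x=L\sqrt T$, so that $\sum_s\mu(s)N(s)=2M(x-X_T)$. On the event $\{X_T>0\}$, we have
$$
(1-\gamma)R(s_0)\leqslant b+2ML\sqrt T,
$$
which is the required bound after division by $(1-\gamma)T$. For $L<1/2$, this event has probability at least
$$
\frac{L}{\sqrt{1+L^2}}\;\geqslant\;L-\frac{L^3}{2}\;\geqslant\;L-\frac{L^2}{2}+\frac{L^3}{6}\;\geqslant\;1-e^{-L}=1-\delta. \qquad\square
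$$
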